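# The Limits of Day-Ahead Market Design with Privately Informed Load Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-bus two-stage settlement market with nonstrategic generators, smooth strictly convex costs, and risk-neutral inelastic loads. Each load privately knows the distribution of its demand, which can be any distribution on an interval. Imbalances are settled at the real-time marginal price, while the day-ahead stage may be designed at will. For a single load, we prove that an efficient design exists if and only if the real-time supply curve is a shifted power function with exponent at least $-1$, logarithms included. For every other analytic curve except an exponential, the best deterministic design with position limit $M$ has worst-case loss $(\Gamma^2/8+o(1))/\log^2M$, with an explicit $\Gamma>0$. For several loads with independent demands and an analytic curve, efficiency in ex post equilibrium is possible exactly for polynomials of degree at most two. Finally, with bounded load bids, independent full-support priors, an analytic curve and convex slow marginal cost, the expected loss of the conventional market stays bounded away from zero however many uninformed virtual bidders enter.

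## I. Introduction

Slow generators must be scheduled before demand is known. The day-ahead market schedules them from the bids of load participants, and the real-time market settles the remaining imbalance at the marginal cost of fast generators. You, Gayme and Mallada [1] showed that an inelastic load profits from buying too little day-ahead. They also showed that virtual bidding [2], [3] repairs the damage. With quadratic costs, publicly known demands, $L$ loads and $V$ virtual bidders, their equilibrium spread is of order $1/(L+V+1)$, so the loss of efficiency is of order $1/(L+V+1)^2$.

Capponi, Iyengar, Yang and Bienstock [4] allow random demand and general supply functions. They find that virtual trading aligns prices but not quantities. Ito and Reguant [5] show that arbitrage can lower welfare when sellers have market power. In [1] and [4] the demand forecast is common knowledge. However, a main reason to collect bids from loads is that they know something the market does not.

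Mechanisms for participants with private forecasts have been proposed in [6]–[8], and Koumpis et al. [9] deter under-reporting with a scoring-rule penalty. These designs change what participants pay after the uncertainty resolves. They leave open whether any organization of day-ahead trading can be efficient while imbalances are settled at the real-time price.

This paper answers that question for a single load, and for several loads under two standard restrictions.

*First*, with one load, efficiency is attainable only for a four-parameter family of real-time supply curves, which contains the affine curves of [1]. Outside this family no auction format, sequence of forward markets or subsidy achieves it (Theorem 1).

*Second*, for one load and analytic curves, we determine how closely deterministic designs can approach efficiency. Apart from that family and the exponentials, a worst-case loss of $\varepsilon$ requires day-ahead positions exponential in $1/\sqrt\varepsilon$, and we find the exact constant in the exponent (Theorem 2).

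*Third*, for several loads and analytic curves, we characterize efficiency in ex post equilibrium. We also rule it out in Bayesian equilibrium with quantity bids unless the curve is affine (Theorem 3).

*Fourth*, if in addition the slow marginal cost is convex, no number of uninformed virtual bidders drives the loss of the conventional market to zero (Theorem 4). This includes the quadratic model of [1].

Several ideas come from elsewhere. Generic failure of efficiency under multidimensional information is the theme of Jehiel and Moldovanu [10]. Our first-order argument is a version of Osband's principle [11]. The geometry behind Theorem 2 is that a function with flat, non-parallel level sets cannot be concavified [12]. Oesterheld et al. [13] proved that exponentially varying stakes are necessary and sufficient for accurate binary performative predictions. Their bounds do not match in the exponent, and their lower bound ranges over all Lipschitz influences of the report on the outcome. Here the influence is fixed by the supply curve, and the bounds match.

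Section II presents the model, Section III the results and Section IV examples. Section V concludes. The lemmas are proved in the appendix.

## II. Electricity Market Model

### A. Two-Stage Settlement

Let $S$ and $C$ be the aggregate costs of the slow and fast generators. We call $c:=C'$ the *real-time supply curve*. We assume that $S'$ and $c$ are $C^1$ bijections of $\mathbb R$ with positive derivatives. As in [1], there is one bus, generators are nonstrategic, and their output limits do not bind.

The slow output $s$ is fixed day-ahead. The demand $d\in D=[d_-,d_+]$, where $0\le d_-<d_+$, is then realized, and the real-time price is $c_s(d):=c(d-s)$. In the conventional market the day-ahead price is $S'(s)$, and total day-ahead generation is
$$y(s):=s+c^{-1}(S'(s)).$$
For quadratic costs this is the model of [1], with $\alpha^{RT}=c'$ and $1/\alpha^{DA}=1/S''+1/c'$.

A load that acquires the day-ahead *position* $x$ for a payment $t$ receives the *bill*
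$$B(d)=t+c(d-s)(d-x).\tag{1}$$
The load privately knows its *forecast* $\mu$, which may be any probability distribution on $D$. It minimizes $\langle B,\mu\rangle:=\int B\,d\mu$. Forecasts carry the weak topology, and $\delta_d$ denotes a point mass.

**Definition 1.** A *design* assigns to every forecast $\mu$ an outcome $(s,x,t)$. The outcome may be random, with integrable payment, and is independent of $d$ given $\mu$. The bills $B_\mu$, averaged over this randomness, must satisfy
$$\langle B_\mu,\mu\rangle\le\langle B_\nu,\mu\rangle\qquad\text{for all }\mu,\nu.\tag{2}$$
The design has *position limit* $M$ if $|x|\le M$ always.

Consider any day-ahead game in which the other participants have no signal about $(\mu,d)$ beyond public information and the load's actions. Each of its equilibria yields a design, because a load with forecast $\mu$ can imitate one with forecast $\nu$. The game may have many rounds and any number of virtual bidders. We impose neither budget balance nor participation constraints.

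### B. Market Efficiency

The expected social cost and its derivative are
$$J_\mu(s):=S(s)+\langle C(\cdot-s),\mu\rangle,\qquad J_\mu'(s)=S'(s)-\langle c_s,\mu\rangle .$$
As in [1], efficiency therefore means a zero expected spread. We call the minimizer $\sigma(\mu)$ the *level* of $\mu$. It is continuous in $\mu$, satisfies $\sigma(\delta_d)=y^{-1}(d)$, and ranges over $I=[s_-,s_+]:=y^{-1}(D)$.

All dispatches are confined to a fixed compact interval containing $I$. The *loss* of dispatch $s$ is $J_\mu(s)-J_\mu(\sigma(\mu))$. It is uniformly comparable to $|s-\sigma(\mu)|^2$.

For $s\in I$ we call $D-s$ a *window* of fast outputs. Since $y'>1$, every window contains the nondegenerate *core* $[d_--s_-,\,d_+-s_+]$. The union of the windows is $R:=D-I$. Descriptions of the shape of $c$ refer to $R$, and *analytic* means real-analytic on a neighborhood of $R$.

**Definition 2.** The curve $c$ is a *power curve* with exponent $\kappa$ if $c'(u)=K|u-u_0|^{\kappa-1}$ for some $K>0$ and $u_0\notin R$. It is *admissible* if moreover $\kappa\ge-1$. It is *exponential* if $c'(u)=Ke^{\rho u}$ with $\rho\ne0$.

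Affine curves have $\kappa=1$ and logarithms have $\kappa=0$. Every power curve satisfies
$$(u-u_0)c'(u)=\kappa c(u)+\beta\tag{3}$$
for some constant $\beta$.

## III. Strategic Load Participants with Private Forecasts

### A. Single Load

Let $I'\subset\operatorname{int}I$ be an open interval and let $\theta\in\{0,1\}$. An *exact family* on $I'$ consists of functions
$$B_\mu(d)=t_\mu+c(d-\sigma(\mu))(\theta d-x_\mu),\qquad\sigma(\mu)\in I',$$
that satisfy (2) among themselves. The case $\theta=1$ describes an efficient design. The case $\theta=0$ arises when positions dwarf demand.

**Lemma 1.** *Suppose an exact family exists on $I'$.*

*(i) If $\theta=1$, then $c$ is admissible on the closure of $D-I'$. If it is not affine there, the point mass of level $s$ has position $s+u_0$ for all but countably many $s\in I'$. If $c$ is analytic, it is admissible on $R$.*

*(ii) If $\theta=0$ and no $x_\mu$ vanishes, then $c$ is affine or exponential on some window.*

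**Lemma 2.** *Take a sequence of designs and scales $m_n$, with either $m_n\equiv1$ and $\theta=1$, or $m_n\to\infty$ and $\theta=0$. Suppose that every $\mu$ with level in $I'$ is a limit of forecasts $\mu_n$ at which design $n$ has expected loss $o(1)$ and positions $O(m_n)$. Then there is an exact family on $I'$ in which $x_\mu$ is a limit point of the expected positions at $\mu_n$ divided by $m_n$.*

**Theorem 1.** *If $c$ is admissible, some deterministic design with a finite position limit has zero loss at every forecast. Otherwise, for every $M$ and every prior with full support on the forecasts, there is $\varepsilon_0>0$ such that every design with position limit $M$, random or not, has expected loss at least $\varepsilon_0$.*

*Proof.* Let $c$ be admissible. Offer the load any $s\in I$, together with
$$x=s+u_0,\qquad t=(\kappa+1)S(s)+\beta s.\tag{4}$$
By (3), the derivative of $(u-u_0)c(u)$ is $(\kappa+1)c(u)+\beta$. The bill is therefore
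$$(\kappa+1)\big[S(s)+C(d-s)\big]+\beta d+\text{const}.$$
Since $\kappa+1\ge0$, choosing $s=\sigma(\mu)$ is optimal.

Conversely, suppose that designs with limit $M$ have expected losses tending to zero. Every ball of forecasts has positive prior mass, so the infimum of the loss over that ball tends to zero. A diagonal choice gives the sequences $\mu_n$ of Lemma 2, with $I'=\operatorname{int}I$ and $\theta=1$. By Lemma 1, $c$ is admissible. ∎

**Remark 1.** Lemma 1 uses no bound on positions, so unbounded positions do not permit exact efficiency either. The obstruction lies in the real-time rule (1). If the bill could instead be a share of the realized social cost, as in two-stage Groves mechanisms [14], efficiency would be attainable for all costs.

### B. Approximate Efficiency

Let $\varepsilon(M)$ be the infimum, over deterministic designs with position limit $M$, of the worst-case loss over forecasts. Define the curvature of a forecast by
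$$b(\mu):=J_\mu''(\sigma(\mu)).$$
Let $b_-(s)$ and $b_+(s)$ be its minimum and maximum over the forecasts of level $s$, and put
$$\gamma(s):=\sqrt{b_+(s)}-\sqrt{b_-(s)},\qquad\Gamma:=\int_I\gamma(s)\,ds.$$
The next two lemmas supply the lower bounds.

**Lemma 3.** *Let $\rho\neq0$, and let $P$ be continuous and strictly monotone. Suppose the functions $B_\mu=T_\mu+P_\mu\,d\,e^{\rho d}-Q_\mu e^{\rho d}$ satisfy (2), with*
$$|P_\mu-P(\langle e^{\rho d},\mu\rangle)|\le\eta,\qquad|Q_\mu|\le Q,\qquad Q\ge1.$$
*Then $\eta Q$ is at least a positive constant that depends only on $\rho$, $P$ and $D$.*

**Lemma 4.** *Let $c$ be analytic and neither admissible nor exponential. Then $\gamma>0$ on $\operatorname{int}I$. If deterministic designs with limits $M_n\to\infty$ have worst-case losses at most $\eta_n^2/2$, where $0<\eta_n\to0$, then $\liminf\eta_n\log M_n\ge\Gamma/2$.*

**Theorem 2.** *Let $c$ be analytic and not admissible. If $c$ is exponential, then $\varepsilon(M)=\Theta(M^{-2})$ as $M\to\infty$. Otherwise $\Gamma>0$ and*
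$$\lim_{M\to\infty}\varepsilon(M)\log^2M=\frac{\Gamma^2}{8}.$$

*Proof.* The functions $b_\pm$ are continuous. Compactness of the set of forecasts gives one semicontinuity. The other holds because mixing a forecast with a small amount of $\delta_{d_\pm}$ reaches every nearby level.

Given a $C^1$ function $x$ and a continuous function $\bar b$ on $I$, let the load choose any $s\in I$, with position $x(s)$ and payment
$$t(s)=S'(s)x(s)-\int_{s_-}^s\bar b(r)x(r)\,dr .$$
Write $H_\mu(s):=\langle d\,c_s,\mu\rangle$. The derivative of the expected bill with respect to $s$ is
$$x'J_\mu'+x\,(J_\mu''-\bar b)+H_\mu',\tag{5}$$
and $H_\mu'$ is uniformly bounded. At a cheapest choice $\hat s$, either (5) vanishes or $\hat s$ is an endpoint of $I$. In both cases the product of (5) and $J_\mu'(\hat s)$ is nonpositive.

*Exponential curves.* Here $c'=\rho c+\beta_0$ for a constant $\beta_0$. Hence $J_\mu''=\bar b-\rho J_\mu'$ with $\bar b:=S''+\rho S'+\beta_0$. Take $x\equiv-M\operatorname{sign}\rho$. Then (5) equals $|\rho|MJ_\mu'+H_\mu'$. Thus $J_\mu'(\hat s)=O(1/M)$, and the loss is $O(M^{-2})$.

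Conversely, write $c=c_0+c_1e^{\rho u}$ on a neighborhood of $R$, and take a design with small worst-case loss $\varepsilon$. After the common term $c_0d$ is dropped, its bills have the form in Lemma 3, with $P_\mu=c_1e^{-\rho s_\mu}$ and $Q=O(M)$. The level is a continuous, strictly monotone function of $\langle e^{\rho d},\mu\rangle$. The lemma therefore applies with $P=c_1e^{-\rho\sigma}$ and $\eta=O(\sqrt\varepsilon)$, and gives $\varepsilon=\Omega(M^{-2})$.

*All other curves.* Fix $\tau>0$. Let $k$ increase from $-1$ to $1$ on $I$, with
$$k'=\frac{2(\gamma+\tau)}{\Gamma+\tau|I|}.$$
Define $\Lambda$ by $\Lambda\sinh\Lambda=M$, so that $\Lambda\sim\log M$. Take
$$x(s)=\Lambda\sinh(\Lambda k(s)),\qquad\bar b=\sqrt{b_-b_+}.$$
Then $|x|\le M$, $|x|/x'\le1/(\Lambda k')$ and $x'\ge\Lambda^2k'$. The sign condition on (5) gives
$$|J_\mu'(\hat s)|\le\frac{|J_\mu''(\hat s)-\bar b(\hat s)|}{\Lambda k'(\hat s)}+O(\Lambda^{-2}).$$
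In particular $\hat s\to\sigma(\mu)$ uniformly in $\mu$, and the loss is $(1+o(1))J_\mu'(\hat s)^2/(2b(\mu))$.

Every $b\in[b_-,b_+]$ satisfies $|b-\bar b|/\sqrt b\le\gamma$. The loss is thus uniformly at most
$$\frac{(\Gamma+\tau|I|)^2+o(1)}{8\Lambda^2}.$$
Letting $\tau\downarrow0$ proves the upper bound. Lemma 4, with $\eta_n^2/2=\varepsilon(M_n)+1/M_n$, gives the matching lower bound. ∎

**Corollary 1.** *In the last case of Theorem 2, the position limit that a deterministic design needs in order to guarantee loss $\varepsilon$ is $\exp\big((1+o(1))\Gamma/\sqrt{8\varepsilon}\big)$ as $\varepsilon\to0$.*

**Remark 2.** The rate depends on determinism, as the randomization device of decision markets [15] shows. Let the load report $\hat s\in I$. With probability $1-\pi$, dispatch $\hat s$ with $x=t=0$. Otherwise draw $s$ uniformly from $I$, and set $x=M\mathbf 1\{s\le\hat s\}$ and $t=S'(s)x$. Up to terms independent of $\hat s$, the expected bill is $(1-\pi)H_\mu(\hat s)+\pi MJ_\mu(\hat s)/|I|$. The loss is $O(\pi+(\pi M)^{-2})$, which is $O(M^{-2/3})$ for $\pi=M^{-2/3}$. Theorem 1 still applies to such designs.

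### C. Load-Side Competition

Consider $L\ge2$ loads. Load $l$ has a private forecast $\mu_l$ on a nondegenerate compact interval $D_l\subset[0,\infty)$, and demands are independent given the forecasts. The total demand $d$ lies in $D=\sum_lD_l$ and has law $\mu_l*\mu_{-l}$, where $\mu_{-l}$ is the law of the other loads' total $d_{-l}$. Load $l$ pays $t_l+c(d-s)(d_l-x_l)$.

A design is *ex post* if (2) holds for every load at every profile of the other forecasts.

In a *quantity-bid market*, each load bids its position $x_l\in[-M,M]$, and the dispatch is nondecreasing in each bid. The day-ahead payments are arbitrary. Dispatch and payments may also depend on randomness that is independent of the forecasts, demands and bids. For these markets we assume that the forecasts are drawn independently from priors with full support. We allow mixed Bayesian Nash equilibria.

Suppose that a sequence of such equilibria has expected loss tending to zero. The bid of load 1 is independent of the other forecasts and demands. Choosing $\mu_n$ as in Theorem 1 and applying the proof of Lemma 2 to the expected bills of load 1 therefore gives limit bills
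$$B_\mu(d_1)=t_\mu+\mathbb E\big[c\big(d_1+d_{-1}-\sigma(\mu*\mu_{-1})\big)\big](d_1-x_\mu).\tag{6}$$
They satisfy (2), with $|x_\mu|\le M$.

**Theorem 3.** *Let $L\ge2$ and let $c$ be analytic.*

*(i) An ex post design with zero loss and a finite position limit exists if and only if $c$ is a polynomial of degree at most two.*

*(ii) Fix $M$ and the priors. If $c$ is not affine, there is $\varepsilon_0>0$ such that every equilibrium of every quantity-bid market has expected loss at least $\varepsilon_0$.*

*Proof.* (i) Given the other forecasts, load $l$ faces the single-load problem with supply curve $\bar c(u)=\mathbb E\,c(u+d_{-l})$. If $c'$ is affine, then $\bar c'$ is a translate of $c'$, so $\bar c$ is admissible with $\kappa\in\{1,2\}$. Applying (4) to each load gives the design, with uniformly bounded positions.

Conversely, Theorem 1 makes every $\bar c$ a power curve. A deterministic $d_{-l}$, together with the analytic case of Lemma 1(i), gives $c'=K|u-u_0|^j$ on $R$ for some real $j$. Now let $d_{-l}$ take two equally likely values at distance $2h$. Then
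$$g(v):=(v+h)^j+(v-h)^j$$
satisfies $(v-v_0)g'=j'g$ on an interval, for some constants $v_0$ and $j'$. By analyticity this holds for all $v>h$. At infinity,
$$g(v)=2v^j+j(j-1)h^2v^{j-2}+\cdots.$$
Comparing the first two orders gives $j'=j$ and $jv_0=0$. Hence $g$ is a multiple of $v^j$, and $j\in\{0,1\}$.

(ii) Suppose the expected losses tend to zero. Draw two independent copies of the forecast and bid of load 1, and two independent copies of everything else. The larger bid gives the weakly larger dispatch against both backgrounds. Each of the four dispatches converges in probability to the efficient one, so
$$\big[\sigma(\mu_1*\mu_{-1})-\sigma(\mu_1'*\mu_{-1})\big]\big[\sigma(\mu_1*\mu_{-1}')-\sigma(\mu_1'*\mu_{-1}')\big]\ge0\tag{7}$$
almost surely. By continuity and full support, (7) holds for all forecasts.

We now argue as in Pfanzagl's characterization of translation-invariant rankings [16]. For $m\in\operatorname{int}D_1$ take
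$$\mu_1=\tfrac12(\delta_{m-h}+\delta_{m+h}),\qquad\mu_1'=\delta_{m+\rho h^2/2},\qquad\mu_{-1}=\delta_v.$$
The first bracket in (7) has the sign of $(c''(u)-\rho c'(u))h^2/2+o(h^2)$, where $u=m+v-y^{-1}(m+v)$. As $v$ varies, $u$ sweeps a nondegenerate interval. If $c''/c'$ took two values there, an intermediate $\rho$ would violate (7). Hence $c''/c'$ is constant there, and $c=c_0+c_1e^{\rho u}$ on $R$.

After dropping $c_0d_1$, the bills (6) have the form in Lemma 3, with
$$P_\mu=c_1\,\mathbb E\,e^{\rho(d_{-1}-\sigma(\mu*\mu_{-1}))}.$$
This is a continuous, strictly monotone function of $\langle e^{\rho d_1},\mu\rangle$. We may thus take $\eta=0$, which contradicts the lemma. ∎

### D. The Role of Virtual Bidding

In the *conventional market*, $L\ge1$ loads bid quantities $x_l\in[-M,M]$ and pay $t_l=S'(s)x_l$. Virtual bidders submit nonincreasing demand curves with sum $w$. Constant curves are the virtual bids of [1]. The curves may be random, but are independent of the forecasts, demands and load bids. The market clears at
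$$y(s)=\sum_lx_l+w(S'(s)).$$
If a price cap binds, $s$ is moved to the nearest permitted dispatch. Raising the total load bid by $\Delta\ge0$ thus raises $y(s)$ by an amount in $[0,\Delta]$.

**Theorem 4.** *Let $c$ be analytic and let $S'$ be convex. Fix $L\ge1$, $M$ and independent full-support priors. There is $\varepsilon_0>0$ such that every equilibrium of the conventional market, with any number of virtual bidders, has expected loss at least $\varepsilon_0$.*

*Proof.* Suppose the expected losses tend to zero. By Theorem 3(ii), either $L=1$ or $c$ is affine. In both cases
$$y(\sigma(\delta_m*\mu_{-1}))=m+m_{-1},$$
where $m_{-1}$ is the mean of $\mu_{-1}$, taken as zero if $L=1$.

Let $x(m)$ be the limit position of $\delta_m$ in (6). For $m<m'$, run the market at the forecasts approximating $\delta_m$ and $\delta_{m'}$ against the same background. The difference in $y(s)$ tends to $m'-m$ in probability. Whenever this difference is positive, the difference in bids is at least as large. Since bids are bounded,
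$$x(m')-x(m)\ge m'-m.\tag{8}$$

If $c$ is not affine, then $L=1$. Lemma 1 gives $x(m)=y^{-1}(m)+u_0$ outside a countable set. This contradicts (8), because $y'>1$.

If $c$ is affine with slope $\alpha$, put $g(m):=\mathbb E\,y^{-1}(m+m_{-1})$. Since $y'=1+S''/\alpha$, the derivative $g'$ is nonincreasing and lies in $(0,1)$. Consider a load with certain demand $m$ that imitates $m'$. Up to terms independent of $m'$, its limit bill is
$$\alpha\,x(m')(m'-m)-\alpha\,m\,g(m').$$
Thus (2) reads $x(m')(m'-m)\ge m\,(g(m')-g(m))$. Letting $m\to m'$ from both sides gives $x(m')=m'g'(m')$ at interior points. For interior $m<m'$ it follows that
$$x(m')-x(m)\le(m'-m)g'(m')<m'-m,$$
which again contradicts (8). ∎

**Remark 3.** The proof does not use the optimality of the virtual bids. The bound persists even if the operator chooses those bids to minimize the loss.

## IV. Examples

For the quadratic costs of [1], write $c(u)=\alpha u+\beta_f$ and $S'(s)=\alpha_ss+\beta_s$. Identity (3) then holds for every $u_0$, with $\kappa=1$ and $\beta=-\beta_f-\alpha u_0$. Choose $u_0=(\beta_s-\beta_f)/(\alpha+\alpha_s)$. Up to a constant payment, (4) becomes
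$$t=S'(s)x,\qquad x=\Big(1-\frac{\alpha^{DA}}{\alpha^{RT}}\Big)\langle d,\mu\rangle .$$
This is the share of demand that loads buy day-ahead in [1, Remark 5] as $V\to\infty$. Under private information, virtual bidders would have to buy the remainder, which rises with the day-ahead price. Nonincreasing demand curves cannot do so. For quadratic costs, then, the conventional market fails although another day-ahead design succeeds.

Table I applies Theorems 1–3 to other curves, each taken on a range where it is analytic with positive derivative.

**Table I. Efficiency attainable by day-ahead design**

| $c(u)$ | One load: $\varepsilon(M)$ for large $M$ | Several loads: efficient ex post design |
|---|---|---|
| $u$, $u^2$ | $0$ | yes |
| $u^3$, $\log u$, $(u_0-u)^{-1}$ | $0$ | no |
| $e^{u}$ | $\Theta(M^{-2})$ | no |
| $u+u^3$, $(u_0-u)^{-2}$ | $\sim\Gamma^2/(8\log^2M)$ | no |

## V. Concluding Remarks

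When a load's forecast is private, the shape of the real-time supply curve decides whether day-ahead trading can be efficient. Outside one small family of curves, exact efficiency requires changing how the bill depends on realized demand. For all other analytic curves except exponentials, deterministic designs approach efficiency only at a logarithmic rate in the position limit.

The constants $\varepsilon_0$ come from compactness and depend on the costs, the priors, $M$ and $L$. We make no claim about $L\to\infty$. We have not classified general Bayesian designs for several loads. Virtual bidders with private signals about demand, strategic generation and transmission constraints also remain to be treated.

## Appendix

We use the notation
$$\zeta:=\delta_{d_+}-\delta_{d_-},\qquad z(s):=\langle c_s,\zeta\rangle>0,\qquad X(B):=-\langle B,\zeta\rangle .$$

A forecast is *regular* if it has atoms at both $d_-$ and $d_+$. Let $s\in\operatorname{int}I$. Since $c_s(d_-)<S'(s)<c_s(d_+)$, there is a regular forecast of level $s$ that dominates a positive multiple of Lebesgue measure. Mixing with it shows that regular forecasts are dense among those of level $s$. Perturbing it by small bounded densities orthogonal to $1$ and $c_s$ proves the following fact.

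**(F)** A continuous function that has the same expectation under all regular forecasts of level $s$ is an affine function of $c_s$.

For a regular $\mu$ of level $s$, define
$$a_\mu(r):=J_\mu'(r)/z(r),\qquad\mu[r]:=\mu+a_\mu(r)\zeta .$$
For $r$ near $s$, $\mu[r]$ is a forecast of level $r$. The function $a_\mu$ is $C^1$, with $a_\mu(s)=0$ and $a_\mu'(s)=b(\mu)/z(s)>0$.

### Proof of Lemma 1

If $\mu$ and $\nu$ both have level $s$, then $B_\mu-B_\nu$ is affine in $c_s$. It has the same expectation under both forecasts, and (2) forces this expectation to be zero. Hence the bill $B_s$ of the point mass of level $s$ is optimal for every forecast of that level. Let $x(s)$ be its position.

Fix a regular $\mu$ of level $s$. Adding the inequalities (2) for $\mu[r]$ and $\mu[r']$ gives
$$(a_\mu(r')-a_\mu(r))\,(X(B_{r'})-X(B_r))\ge0.$$
Thus $X(B_r)=x(r)z(r)-\theta\langle d\,c_r,\zeta\rangle$ is locally nondecreasing, and hence nondecreasing on $I'$. Outside a countable set, both it and $x$ are continuous.

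Let $s$ be such a continuity point. For every regular $\mu$ of level $s$, the inequalities (2) for $\mu$ and $\mu[r]$ give
$$0\le\langle B_r-B_s,\mu\rangle\le a_\mu(r)\big(X(B_r)-X(B_s)\big)=o(|r-s|).$$
Up to an affine function of $c_s$, the difference $B_r-B_s$ equals $(c_r-c_s)(\theta d-x(r))$. Subtract the estimates for two regular forecasts $\mu,\nu$ of level $s$, divide by $r-s$, and let $r\to s$. The result is
$$\langle c'(d-s)(\theta d-x(s)),\,\mu-\nu\rangle=0.$$
By (F), $c'(d-s)(\theta d-x(s))$ is affine in $c_s$. If $\theta=0$ and $x(s)\ne0$, then $c'$ is affine in $c$ on the window $D-s$. This proves (ii).

If $\theta=1$, we obtain (3) on that window, with $u_0=x(s)-s$. On each side of $u_0$ its solutions satisfy $c'=K|u-u_0|^{\kappa-1}$. Since $c'$ is continuous and positive, either $c$ is affine on the window, or $\kappa\ne1$ and $u_0$ lies outside the window.

The restriction of $c$ to the core determines which case occurs, and in the second case it determines $K$, $\kappa$ and $u_0$. These are therefore the same for all continuity points $s$. The formula extends by continuity to the closure of $D-I'$, and in the second case $u_0$ lies outside that closure.

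In the second case $x(s)=s+u_0$ on a dense set. There $X(B_s)$ agrees with a function whose derivative, by (3), is $(\kappa+1)z(s)$. Monotonicity forces $\kappa\ge-1$.

Finally, if $c$ is analytic, then (3) extends to $R$, and the same dichotomy applies there. ∎

### Proof of Lemma 2

The dispatch of design $n$ at $\mu_n$ converges to $\sigma(\mu)$ in mean square. Its expected bill divided by $m_n$ is therefore
$$t_n(\mu)+c(d-\sigma(\mu))(\theta d-x_n(\mu))+o(1),$$
uniformly in $d$. Here $x_n(\mu)$ is the scaled expected position, which is bounded in $n$.

The two inequalities (2) between $\mu_n$ and $\nu_n$ show that $t_n(\mu)-t_n(\nu)$ is bounded in $n$. Subtract $t_n(\nu)$, for one fixed $\nu$, from all scaled bills. Then take the limits of $t_n(\mu)$ and $x_n(\mu)$, for all $\mu$, along a single free ultrafilter. The bills converge uniformly and the forecasts converge weakly, so (2) passes to the limit. ∎

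### Proof of Lemma 3

The functions $1$, $e^{\rho d}$ and $de^{\rho d}$ are linearly independent. The moment pairs $(v_1,v_2)=(\langle e^{\rho d},\mu\rangle,\langle de^{\rho d},\mu\rangle)$ therefore cover an open disc. On this disc,
$$W(v):=\inf_\nu\,(T_\nu+P_\nu v_2-Q_\nu v_1)$$
is finite and concave. By (2), it has supergradient $(-Q_\mu,P_\mu)$ at the moments of $\mu$. Almost everywhere, then, $|\partial_1W|\le Q$ and $|\partial_2W-P(v_1)|\le\eta$.

Fix a smooth nonzero $\chi\ge0$ with compact support in the disc. By concavity, the matrix $h:=\int W\,\nabla^2\chi$ is negative semidefinite. Integration by parts gives
$$h_{11}=O(Q),\qquad h_{22}=O(\eta),\qquad h_{12}=-\int P(v_1)\,\partial_1\chi+O(\eta).$$
The last integral is nonzero because $P$ is strictly monotone. For small $\eta$, the claim follows from $h_{12}^2\le h_{11}h_{22}$. For other $\eta$ it follows from $Q\ge1$. ∎

### Proof of Lemma 4

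If $\gamma(s)=0$ at an interior level, then (F) makes $c'$ affine in $c$ on a window. By analyticity $c$ would be affine or exponential. Hence $\gamma>0$ on $\operatorname{int}I$.

Pass to a subsequence that realizes the lower limit, and suppress the index $n$. Write $(s_\mu,x_\mu,t_\mu)$ for the outcomes. Note that $s_\mu-\sigma(\mu)\to0$ uniformly. Let $\xi(s)$ be the inverse hyperbolic sine of the position of the point mass of level $s$.

**Step 1: positions at distinct levels separate.** We claim that for each fixed $h>0$,
$$\operatorname{arsinh}x_\nu-\operatorname{arsinh}x_\mu\to\infty\quad\text{uniformly over }\sigma(\nu)\ge\sigma(\mu)+h.\tag{9}$$

Put $G:=J_\mu'-J_\nu'$. Adding the inequalities (2) for $\mu$ and $\nu$ gives
$$x_\mu G(s_\mu)\le x_\nu G(s_\nu)+O(1).$$
For large $n$, both values of $G$ lie between positive constants that depend on $h$. The difference in (9) is therefore bounded below by a constant that depends on $h$.

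Suppose that along a subsequence it is also bounded above for some pairs $\mu,\nu$. We may assume that their levels converge. Choose an open interval $I'$ whose closure lies strictly between the two limits. By the lower bound just proved, the inverse hyperbolic sine of every position at a level in $I'$ is within a constant of $\operatorname{arsinh}x_\mu$. There are two cases.

- If $x_\mu$ is bounded along a subsequence, Lemmas 2 and 1(i) show that $c$ is admissible.
- If $|x_\mu|\to\infty$, apply Lemma 2 with $m_n=|x_\mu|$. The scaled positions are bounded and bounded away from zero. Lemma 1(ii) and analyticity show that $c$ is affine or exponential.

Both conclusions are excluded, so (9) holds.

Pass to a subsequence along which $\sup(\{s_-\}\cup\{s:\xi(s)\le0\})$ converges, say to $s^\circ$. By (9), positions tend to $-\infty$ at levels below $s^\circ$ and to $+\infty$ at levels above it, uniformly away from $s^\circ$. Since $X(B_\mu)=x_\mu z(s_\mu)+O(1)$, this statement and (9) also hold with $X(B_\mu)$ in place of $x_\mu$.

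**Step 2: two families of forecasts.** Fix $\bar s\in\operatorname{int}I\setminus\{s^\circ\}$ and $\tau>0$. Choose regular forecasts $\mu_0,\mu_1$ of level $\bar s$, with curvatures $b_0\ne b_1$ such that
$$|\sqrt{b_0}-\sqrt{b_1}|>\gamma(\bar s)-\tau.$$
Label them so that $b_0-b_1$ has the sign of $\bar s-s^\circ$. Put $a_i:=a_{\mu_i}$ and $\varphi:=a_0-a_1$.

Let $N\subset\operatorname{int}I$ be a small compact interval around $\bar s$ that avoids $s^\circ$. We require that on $N$ the $\mu_i[r]$ are forecasts, $a_i'>0$, and $\varphi'$ has the sign of $b_0-b_1$.

Since $\langle c_s,\mu_1-\mu_0\rangle=z(s)\varphi(s)$, every bill (1) with dispatch $s$ satisfies
$$\langle B,\mu_0-\mu_1\rangle=Y(s,X(B)),\qquad Y(s,X):=\varphi(s)X+\psi(s).\tag{10}$$
Here $\psi(s):=\varphi(s)\langle d\,c_s,\zeta\rangle+\langle d\,c_s,\mu_0-\mu_1\rangle$ is $C^1$ and does not depend on the design.

By Step 1 and our labeling, for $X$ in the convex hull of the values $X(B_\mu)$ with $\sigma(\mu)\in N$,
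$$\partial_sY(s,X)\ge(1-o(1))\,|X|\min_N|\varphi'|>0\qquad(s\in N).\tag{11}$$

Fix $p<q$ in $\operatorname{int}N$. Let $X_p$ and $X_q$ be the values of $X(B_\mu)$ at the point masses of these levels. For large $n$ we have $X_p<X_q$. Let
$$U(\mu):=\langle B_\mu,\mu\rangle=\min_\nu\langle B_\nu,\mu\rangle .$$
For each $n$ the positions are bounded, so $U$ is Lipschitz along the segments $\{\mu_i[r]:r\in N\}$. Define
$$F_i(X):=\max_{r\in N}\big\{U(\mu_i[r])+a_i(r)X\big\},$$
and let $r_i=r_i(X)$ be a maximizer. The function $F_i$ is convex and Lipschitz, with $F_i'=a_i(r_i)$ almost everywhere. Moreover
$$F_i(X(B))\le\langle B,\mu_i\rangle\tag{12}$$
for every bill of the design, and hence for limits and convex combinations of such bills.

The maximality of $r_i$, together with (2), gives
$$(r_i-r)\big(X-X(B_{\mu_i[r]})\big)\ge0\qquad(r\in N).\tag{13}$$
By (9) and (13), $r_i(X)\in[p-o(1),\,q+o(1)]$ for all $X\in[X_p,X_q]$. Likewise $r_i(X_p)\to p$ and $r_i(X_q)\to q$.

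**Step 3: a differential inequality.** Put
$$e_i:=\eta\Big(\min_{r,s\in N}J_{\mu_i[r]}''(s)\Big)^{-1/2},$$
and fix $X\in[X_p,X_q]$. For $r$ near $r_i$, the loss bound places the dispatch of $\mu_i[r]$ within $e_i$ of $r$.

Take limit points of the bills $B_{\mu_i[r]}$ as $r\uparrow r_i$ and as $r\downarrow r_i$. Both limits have the form (1), have dispatch within $e_i$ of $r_i$, and cost $U(\mu_i[r_i])$ under $\mu_i[r_i]$. By (13), their values of $X(\cdot)$ lie on opposite sides of $X$. Some convex combination $\bar B_i$ of the two therefore satisfies
$$X(\bar B_i)=X,\qquad\langle\bar B_i,\mu_i\rangle=F_i(X).$$
Using (10)–(12) and the fact that $Y$ is affine in $X$, we obtain
$$Y(r_0-e_0,X)\le\langle\bar B_0,\mu_0-\mu_1\rangle\le F_0(X)-F_1(X)\le\langle\bar B_1,\mu_0-\mu_1\rangle\le Y(r_1+e_1,X).$$

By (11), there is a unique $\omega(X)\in N$ with
$$Y(\omega(X),X)=F_0(X)-F_1(X).$$
It satisfies $r_0-e_0\le\omega\le r_1+e_1$ and is Lipschitz in $X$. Differentiating gives, almost everywhere,
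$$\partial_sY(\omega,X)\,\omega'=[a_0(r_0)-a_0(\omega)]+[a_1(\omega)-a_1(r_1)]\le e_0\max_Na_0'+e_1\max_Na_1'.$$

We have $\omega(X_p)\le p+o(1)$ and $\omega(X_q)\ge q-o(1)$. Also $\int_{X_p}^{X_q}dX/|X|=\xi(q)-\xi(p)+O(1)$. Integrating with the help of (11) yields
$$q-p-o(1)\le(1+o(1))\,\frac{e_0\max_Na_0'+e_1\max_Na_1'}{\min_N|\varphi'|}\,\big(\xi(q)-\xi(p)+O(1)\big).$$

The fraction divided by $\eta$ does not depend on $n$. As $N$ shrinks to $\bar s$, it tends to
$$\frac{\sqrt{b_0}+\sqrt{b_1}}{|b_0-b_1|}=\frac1{|\sqrt{b_0}-\sqrt{b_1}|}.$$
By continuity of $\gamma$, the level $\bar s$ therefore has a neighborhood in which all $p<q$ satisfy
$$\liminf\ \eta\,\big(\xi(q)-\xi(p)\big)\ge\int_p^q(\gamma-2\tau)\,ds.\tag{14}$$

**Step 4: summation.** Take a compact interval in each component of $\operatorname{int}I\setminus\{s^\circ\}$. By compactness, each can be divided into finitely many pieces on which (14) holds. By (9), the increment of $\xi$ across the gap between the intervals is eventually nonnegative.

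The total increment of $\xi$ is at most $2\operatorname{arsinh}M_n=2\log M_n+O(1)$. Sum (14) over the pieces, let $\tau\downarrow0$, and let the intervals exhaust the components. This gives $\liminf2\eta_n\log M_n\ge\Gamma$. ∎
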